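\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\cM}{\mathcal M}
\newcommand{\Lbar}{\overline{\mathcal L}}
\newcommand{\eb}{\bar\eta}
\newcommand{\ep}{\varepsilon}
\newcommand{\sH}{\mathsf H}

\begin{document}
\title{Rigidity of Limits of Leverage Function Models\\ and Calibration by Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
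In this paper, we ask which local-stochastic volatility models with spot variance $\sigma^2(t,Z,V)$ are limits in law of models of the traditional form $L^2(t,Z)V$. The leverage functions $L$ need not obey any common bound, and the correlations are arbitrary. We prove that if the limit is a Heston-like model with continuous non-degenerate coefficients, then $\sigma^2/V$ is a Stieltjes function of $V^2$, and so is analytic in $V$. This condition is also sufficient when $\sigma^2/V$ is bounded, uniformly non-degenerate, Lipschitz in $Z$, and oscillates in $V$ by at most an explicit amount. At zero correlation it may vary by a factor $3/2$, and this factor cannot be raised above $5$. We then show that the model calibrated to finitely many puts by the optimal transport method of Guo, Loeper and Wang is not a limit of leverage function models. This holds for every price vector in the relative interior of the admissible set, except that of the reference model.
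\end{abstract}

\section{Introduction}

In a traditional Local-Stochastic Volatility (LSV) model (Jex et al., 1999), the log-price $Z$ has spot variance $L^2(t,Z)V$, where $V$ is a stochastic factor and $L$ is the \emph{leverage function}. Exact calibration of $L$ leads to a singular McKean--Vlasov equation. Existence was proved for short times by Abergel and Tachet (2010), for suitable finite-state factors by Jourdain and Zhou (2020), and in a stationary setting by Lacker et al.\ (2020). Recently, Mustapha (2026) obtained global strong solutions for independent diffusive factors with compact range in $(0,\infty)$. In practice, $L$ is sought in a large class of functions, such as neural networks (Cuchiero et al., 2020).

Guo, Loeper and Wang (2022) avoid the McKean--Vlasov equation. They allow a general spot variance $\sigma^2(t,Z,V)$, which turns calibration into a convex optimal transport problem, and they obtain the existence of a calibrated model for admissible prices. For costs that confine the characteristics to a bounded set, Chassagneux et al.\ (2026) add dual attainment, uniqueness and stability, under ellipticity and regularity assumptions. Guo et al.\ (2022, Section 5.2) plot $\sigma^2/V$ in order to compare it with a squared leverage function. This raises the question of how much their relaxation gives away. Convex relaxations often add only limits of rapidly oscillating solutions of the original problem. If that were so here, their existence theorem would yield leverage function models arbitrarily close in law to the optimal one.

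We show that this improvement is impossible, because the closure of the leverage function models is very rigid. If a model of Guo et al.\ with continuous non-degenerate coefficients lies in this closure, then at every $(t,z)$
\begin{equation}\label{eq:stieltjes}
\frac{\sigma^2(t,z,v)}{v}=\ell+\int_{[0,\infty)}\frac{\mu(dr)}{v^2+r^2},\qquad v>0,
\end{equation}
for some $\ell\ge0$ and some nonnegative measure $\mu$ (Theorem \ref{thm:rigid}). Conversely, among bounded, uniformly non-degenerate ratios $\sigma^2/v$ that are Lipschitz in $z$, condition \eqref{eq:stieltjes} describes the closure exactly in an explicit neighbourhood of the leverage form (Theorem \ref{thm:exact}). Further away there are additional obstructions (Proposition \ref{prop:five}). Finally, for put prices in the relative interior of the admissible set, the optimal transport model lies outside the closure unless the reference Heston model already fits. Imposing the leverage form then strictly raises the cost, even if small pricing errors are allowed (Theorem \ref{thm:ot}).

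Two known ideas enter the proofs. The first is the comparison of convex claims under misspecified volatility (El Karoui et al., 1998; Hobson, 1998). The second is that effective coefficients of periodic or stationary media depend on a parameter through a Stieltjes integral (Golden and Papanicolaou, 1983; Avellaneda and Majda, 1991; Avellaneda and Vergassola, 1995). In our setting there is no stationarity and no common ellipticity bound, and the parameter is a process that may be correlated with the price. We also obtain a property strictly stronger than the Stieltjes representation, namely the complete positivity of a kernel. The converse uses space-time correctors (Bensoussan et al., 1978) for travelling waves, a type of medium studied for instance by Touboul et al.\ (2024). We choose a wave shape that produces exactly one atom of $\mu$. We know of no earlier description of the closure of the leverage function models.

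Section 2 sets up the notation. Section 3 states and proves the results on the closure, and Section 4 applies them to calibration. Two technical lemmas are proved in the Appendix.

\section{Preliminaries}

Let $\Omega=C([0,T],\R\times[0,\infty))$, with canonical process $X=(Z,V)$, and put $S=e^Z$. Laws on $\Omega$ carry the weak topology. Rates are zero, since deterministic rates are removed by passing to the forward price.

\begin{definition}
A \emph{leverage model} is a law on $\Omega$ under which $S$ is a local martingale with
\[d\langle S\rangle_t=S_t^2L^2(t,Z_t)V_t\,dt,\]
where $L>0$ is Borel and $L$, $1/L$ are locally bounded. We write $\Lbar$ for the closure of the set of leverage models.
\end{definition}

The bounds on $L$ may depend on the model. Nothing is assumed about the dynamics of $V$ or its correlation with $S$.

Fix $\kappa,\theta,\xi>0$, $\eb\in(-1,1)$ and a starting point in $\cO:=\R\times(0,\infty)$. Let $\cP$ be the set of laws of weak solutions to
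\begin{equation}\label{eq:model}
\begin{aligned}
dZ_t&=-\tfrac12u_tV_t\,dt+\sqrt{V_t}\,\big(\eb\,dW_t+\sqrt{u_t-\eb^2}\,dB_t\big),\\
dV_t&=\kappa(\theta-V_t)\,dt+\xi\sqrt{V_t}\,dW_t.
\end{aligned}
\end{equation}
Here $W,B$ are independent Brownian motions, and $u_t\ge\eb^2$ is progressively measurable with $\E\int_0^Tu_t^2dt<\infty$. These are the Heston-like models of Guo et al.\ (2022, Section 4), with $\sigma_t^2=u_tV_t$ and correlation $\eb/\sqrt{u_t}$. The Heston model is $u\equiv1$. We do not assume the Feller condition. Recall that $V$ has moments of all orders and that $V_t>0$ a.s.\ for each fixed $t$.

\begin{definition}
Let $I\subset(0,T)$ be an open interval. A law $\bP\in\cP$ has \emph{profile} $u$ on $I$ if $u:I\times\cO\to(\eb^2,\infty)$ is continuous and $u_t=u(t,X_t)$ holds $dt\otimes\bP$-a.e.\ on $I$.
\end{definition}

The diffusion matrix is then locally bounded and locally uniformly elliptic on $I\times\cO$. By the support theorem of Stroock and Varadhan (1972), applied locally, \emph{the law of $X_t$ charges every non-empty open subset of $\cO$ for each $t\in I$}.

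A matrix is \emph{completely positive} if it is a finite sum of matrices $bb^\intercal$, where the vectors $b$ have nonnegative entries. Such matrices form a closed convex cone (Berman and Shaked-Monderer, 2003). Hence the Gram matrix of nonnegative functions in an $L^2$ space is completely positive. We use two further results.

\begin{itemize}
\item (Audenaert, 2011, Theorem 2.1 and formula (2).) Let $D:(0,\infty)\to(0,\infty)$. If all matrices $\big((D(v_i)+D(v_j))/(v_i+v_j)\big)_{i,j}$ with $v_i>0$ are positive semidefinite, then $D(v)/v$ has the form of the right-hand side of \eqref{eq:stieltjes}.
\item (Krylov, 1980, Section 2.10.) Let $Y$ be a one-dimensional It\^o process, stopped no later than its exit from a bounded interval $J$. Suppose that until then its coefficients are bounded and its diffusion coefficient is bounded away from zero. Then It\^o's formula holds for continuous $U\in W^{1,2}_2((0,1)\times J)$, with any versions of the derivatives.
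\end{itemize}

\section{Main results}
\subsection{Formulations}

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $\bP\in\cP\cap\Lbar$ have profile $u$ on $I$. Fix $(t,z)\in I\times\R$ and put $D(v)=v\,u(t,z,|v|)$ for $v\in\R\setminus\{0\}$. Then
\begin{equation}\label{eq:kernel}
\left(\frac{D(v_i)+D(v_j)}{v_i+v_j}\right)_{1\le i,j\le N}
\end{equation}
is completely positive for all real $v_1,\dots,v_N$ such that $v_i+v_j\ne0$ for all $i,j$. Consequently, $\sigma^2=vu$ satisfies \eqref{eq:stieltjes} and
\begin{equation}\label{eq:elast}
0\le\frac{\partial\log\sigma^2}{\partial\log v}\le1.
\end{equation}
\end{theorem}

Thus oscillating leverage functions cannot increase the sensitivity of the spot variance to the factor, nor reverse its sign. Moreover, by \eqref{eq:stieltjes}, $u(t,z,\cdot)$ is either constant or strictly decreasing. For example, a profile that differs from $1$, but only on a compact range of $v>0$, never belongs to a law in $\Lbar$, however small the difference.

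Call $u:[0,T]\times\cO\to\R$ \emph{regular} if it is bounded, continuous, Lipschitz in $z$ uniformly in $(t,v)$, and $\inf u>\eb^2$. Then \eqref{eq:model} with $u_t=u(t,X_t)$ has a pathwise unique solution: one solves first for $V$, and then a Lipschitz equation for $Z$. We denote its law by $\bP^u$.

\begin{theorem}[The closure near the leverage form]\label{thm:exact}
Let $u$ be regular. Put $\ell(t,z)=\inf_vu(t,z,v)$ and $m(t,z)=\sup_vu(t,z,v)-\ell(t,z)$, and assume that
\begin{equation}\label{eq:small}
m\le\frac{(\ell-\eb^2)^2}{2\ell}\qquad\text{on }[0,T]\times\R.
\end{equation}
Then the following are equivalent.
\begin{enumerate}
\item[(i)] $\bP^u\in\Lbar$.
\item[(ii)] $\sigma^2=vu$ has a representation \eqref{eq:stieltjes} at every $(t,z)\in(0,T)\times\R$.
\item[(iii)] $\bP^{L_n^2}\to\bP^u$ for some smooth, uniformly bounded functions $L_n(t,z)$ with $L_n^2$ regular.
\end{enumerate}
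\end{theorem}

For $\eb=0$, condition \eqref{eq:small} reads $\sup_vu\le\frac32\inf_vu$. The next result shows that $3/2$ cannot be replaced by any number greater than $5$. We do not know the best constant.

\begin{proposition}\label{prop:five}
Let $u(v)=\ell+m/(1+v^2)$ with constants $\ell>\eb^2$ and $m>4\ell$. Then $\bP^u\notin\Lbar$.
\end{proposition}

This profile satisfies \eqref{eq:stieltjes}, and for $m\le8\ell$ it also satisfies \eqref{eq:elast}. Complete positivity is therefore stronger than these two conditions together.

\subsection{Rigidity}

The strategy is to freeze the factor at a level $v$ and study the equation for the Delta of a convex claim. This equation is in divergence form. It has an energy identity in which the leverage function appears only as a positive weight.

Let $J$ be a bounded open interval, and let $a>0$ be Borel on $[0,1]\times J$ with $a$ and $1/a$ bounded. For $v\neq0$, consider the Neumann problem
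\begin{equation}\label{eq:frozen}
\partial_sw+v\,\partial_y(a\,\partial_yw)=0\qquad\text{in }(0,1)\times J.
\end{equation}
We prescribe $f\in L^2(J)$ at $s=1$ if $v>0$, and at $s=0$ if $v<0$. There is a unique weak solution in $L^2(0,1;H^1(J))\cap C([0,1];L^2(J))$. Let $T^vf$ be its value at the other end of $[0,1]$. If $w,w'$ are solutions with parameters $v,v'$, testing each equation with the other solution gives
\begin{equation}\label{eq:energy}
\int_J\big(w(1)w'(1)-w(0)w'(0)\big)\,dy=(v+v')\int_0^1\!\!\int_Ja\,\partial_yw\,\partial_yw'\,dy\,ds.
\end{equation}
In particular, $T^{-v}$ is the adjoint of $T^v$. Let $\mathcal G$ be the set of smooth convex functions on $\R$ whose second derivative has compact support.

\begin{lemma}\label{lem:frozen}
Let $g\in\mathcal G$ with $\operatorname{supp}g''\subset J$, and let $w$ solve \eqref{eq:frozen} with $f=g'$. Then $\partial_yw\ge0$ and $\min g'\le w\le\max g'$. If $v>0$, then $w=\partial_yU$ for a continuous $U\in W^{1,2}_2$ such that
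\[\partial_sU+va\,\partial_{yy}U=0,\qquad U=g\ \text{ if }s=1\text{ or }y\in\partial J,\qquad g\le U\le\max_{\bar J}g.\]
\end{lemma}

\begin{proof}
By reversing time we may assume $v>0$. If $a$ is smooth, then $q=\partial_yw$ solves $\partial_sq+v\partial_{yy}(aq)=0$ with zero lateral values and $q(1)=g''\ge0$. So $q\ge0$ by the maximum principle. A general $a$ is an a.e.\ limit of smooth coefficients with the same bounds. The corresponding solutions converge weakly in $L^2(0,1;H^1)$, so again $\partial_yw\ge0$.

Put $U(s)=g+v\int_s^1a\,\partial_yw\,dr$, so that $U\ge g$. The weak form of \eqref{eq:frozen} is
\[\int_J(g'-w(s))\varphi=\int_J(U(s)-g)\varphi',\qquad\varphi\in H^1(J).\]
Thus $U-g\in C([0,1];H_0^1(J))$ and $\partial_yU=w$, which gives the equation for $U$. Finally, $U(s,\cdot)$ is convex, lies above $g$ and agrees with $g$ on $\partial J$. This gives the upper bound on $U$ and the bounds on $w$.
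\end{proof}

Now let $\bP$, $(t,z)$ and $D$ be as in Theorem \ref{thm:rigid}, and let $\bP_n\to\bP$ be leverage models with leverage functions $L_n$. For small $\ep>0$ and $s\in[0,1]$, define
\begin{gather*}
Y_s=\ep^{-1}(e^{-z}S_{t+\ep^2s}-1),\qquad \tilde V_s=V_{t+\ep^2s},\qquad J_\ep=\big(-\tfrac1{2\ep},\tfrac1{2\ep}\big),\\
a_{n,\ep}(s,y)=\tfrac12(1+\ep y)^2L_n^2\big(t+\ep^2s,\,z+\log(1+\ep y)\big).
\end{gather*}
Under $\bP_n$ we have $d\langle Y\rangle_s=2a_{n,\ep}(s,Y_s)\tilde V_s\,ds$. Let $U^v_{n,\ep}$ be the function of Lemma \ref{lem:frozen} for $(J_\ep,a_{n,\ep})$. Write $\sH_\delta$ for convolution with the centred Gaussian law of variance $\delta$.

\begin{lemma}\label{lem:blowup}
For all $g\in\mathcal G$, $v>0$ and $y\in\R$,
\[\lim_{\ep\to0}\limsup_{n\to\infty}\big|U^v_{n,\ep}(0,y)-\sH_{D(v)}g(y)\big|=0.\]
\end{lemma}

\begin{proof}
Write $U=U^v_{n,\ep}$. By Lemma \ref{lem:frozen}, $|U|\le C/\ep$ and $|\partial_yU|\le C$, where $C$ depends only on $g$. Fix $v'>v$. Since $X_t$ has full support under $\bP$, there is a bounded continuous function $\zeta\ge0$ of $X_t$ with $\E^\bP\zeta=1$ that vanishes unless $|Y_0-y|<\ep$ and $|\tilde V_0-v'|<\ep$. Let $A$ be the closed set of paths for which $(Y_s,\tilde V_s)\notin J_\ep\times(v,2v')$ for some $s\le1$. Let $\varrho$ be the first such $s$, with $\varrho=1$ outside $A$.

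Under $\bP_n$, It\^o's formula applies to $U(s,Y_s)$ up to $\varrho$. The drift is $(\tilde V_s-v)\,a_{n,\ep}\,\partial_{yy}U\ge0$. Hence $\E^{\bP_n}[\zeta U(0,Y_0)]\le\E^{\bP_n}[\zeta U(\varrho,Y_\varrho)]$. Let $g_\ep$ be $g$ composed with the projection onto $\bar J_\ep$. Outside $A$ we have $U(\varrho,Y_\varrho)=g_\ep(Y_1)$, so
\[(U(0,y)-C\ep)\,\E^{\bP_n}\zeta\le\E^{\bP_n}[\zeta g_\ep(Y_1)]+2C\ep^{-1}\E^{\bP_n}[\zeta\mathbf 1_A].\]
The portmanteau theorem gives
\[\limsup_nU^v_{n,\ep}(0,y)\le C\ep+\E^{\bP}[\zeta g_\ep(Y_1)]+2C\ep^{-1}\E^{\bP}[\zeta\mathbf 1_A].\]
The right-hand side involves only the limit law. On $A\cap\{\zeta>0\}$, the process $(S,V)$ moves a fixed distance in time $\ep^2$, within a region where its coefficients under $\bP$ are bounded. By Doob's inequality, $\E^\bP[\zeta\mathbf 1_A]=O(\ep^2)$. So the last term is $O(\ep)$, and replacing $g_\ep(Y_1)$ by $g(Y_\varrho)$ also costs $O(\ep)$.

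Under the probability $\zeta\cdot\bP$, the bracket $\langle Y\rangle_\varrho$ is bounded uniformly in $\ep$. It tends to $D(v')$ in probability, by continuity of $u$. Writing the stopped martingale as a time-changed Brownian motion, we get $\E^\bP[\zeta g(Y_\varrho)]\to\sH_{D(v')}g(y)$. Letting $v'\downarrow v$ proves the upper bound. For the lower bound, take $v'<v$ and use the interval $(v'/2,v)$, on which the drift is nonpositive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Fix $v_1,\dots,v_N$ and a smooth nondecreasing $f$ with $f(y)=\operatorname{sign}y$ for $|y|\ge M_0$. Fix also a countable set $\Phi\subset C_c^\infty(\R)$ that is dense in $L^1$. Choose a countable $\mathcal G_0\subset\mathcal G$ that contains a primitive of $f$, and such that each $\varphi\in\Phi$ equals $g_1'-g_2'$ with $g_1,g_2\in\mathcal G_0$.

By a diagonal argument, there are $\ep_k\to0$ and $n_k$ along which the convergence in Lemma \ref{lem:blowup} holds for all $g\in\mathcal G_0$, all $v\in\{|v_1|,\dots,|v_N|\}$ and all rational $y$. By the Lipschitz bound it holds for all $y$. We index the corresponding objects by $k$, and set $T_k^v\varphi=\varphi$ outside $J_k$.

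\medskip\noindent\textbf{Step 1.} We show that, for $v=|v_i|$ and $g\in\mathcal G_0$,
\begin{equation}\label{eq:L1}
\|T_k^vg'-\sH_{D(v)}g'\|_{L^1(\R)}\to0.
\end{equation}
The convex functions $U_k^v(0,\cdot)$ converge to a smooth limit. So their derivatives $T_k^vg'$ converge pointwise and boundedly. Let $\operatorname{supp}g''\subset[-M,M]$. Then $T_k^vg'\le g'$ on $(M,\infty)$, and $U_k^v=g$ on $\partial J_k$. Hence
\[\int_M^\infty|T_k^vg'-g'|=U_k^v(0,M)-g(M)\longrightarrow\sH_{D(v)}g(M)-g(M).\]
The limit tends to $0$ as $M\to\infty$. The left tail is treated in the same way, and \eqref{eq:L1} follows.

\medskip\noindent\textbf{Step 2.} We show that also $\|T_k^{-v}f-\sH_{D(v)}f\|_{L^1}\to0$. Put $e_k=T_k^{-v}f-f$ and $e=\sH_{D(v)}f-f$. For $\varphi\in\Phi\cup\{f\}$, duality and Step 1 give
\[\int\varphi\,e_k=\int f\,(T_k^v\varphi-\varphi)\longrightarrow\int f\,(\sH_{D(v)}\varphi-\varphi)=\int\varphi\,e.\]
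The functions $T_k^{-v}f$ are nondecreasing with values in $[-1,1]$, and their weak limit is continuous. Hence $e_k\to e$ pointwise and boundedly. For $|y|\ge M_0$ we have $fe_k=-|e_k|$ and $fe=-|e|$. The choice $\varphi=f$ therefore gives $\int|e_k|\to\int|e|$, and Scheff\'e's lemma proves the claim.

\medskip\noindent\textbf{Step 3.} Let $w_{k,i}$ solve \eqref{eq:frozen} with coefficient $a_k$, parameter $v_i$ and datum $f$. Since $\partial_yw_{k,i}\ge0$, the matrix
\[G^k_{ij}=\int_0^1\!\!\int_{J_k}a_k\,\partial_yw_{k,i}\,\partial_yw_{k,j}\]
is completely positive. Let $\bar w_i(s)=\sH_{(1-s)D(v_i)}f$ if $v_i>0$, and $\bar w_i(s)=\sH_{s|D(v_i)|}f$ if $v_i<0$. In both cases $\partial_s\bar w_i+\frac12D(v_i)\partial_{yy}\bar w_i=0$. By \eqref{eq:energy} and Steps 1 and 2,
\[(v_i+v_j)G^k_{ij}\longrightarrow\int_\R\big(\bar w_i(1)\bar w_j(1)-\bar w_i(0)\bar w_j(0)\big)=\frac{D(v_i)+D(v_j)}2\int_0^1\!\!\int_\R\partial_y\bar w_i\,\partial_y\bar w_j.\]
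Thus the matrix with entries
\[\frac{D(v_i)+D(v_j)}{v_i+v_j}\int_0^1\!\!\int_\R\partial_y\bar w_i\,\partial_y\bar w_j\]
is completely positive. Apply this to $f(\cdot/R)$, multiply by $R$ and let $R\to\infty$. By scaling, $R$ times the double integral tends to $\int(f')^2>0$ for all $i,j$. Hence \eqref{eq:kernel} is completely positive.

Taking all $v_i>0$, Audenaert's theorem gives \eqref{eq:stieltjes}, and hence the upper bound in \eqref{eq:elast}. Taking $v_1=v$ and $v_2=-v'$ with $v>v'>0$, the nonnegativity of the entries gives $D(v)\ge D(v')$. This is the lower bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:five}]
Suppose that $\bP^u\in\Lbar$. Take $N\ge3$ equally spaced angles $\omega_i$ on the circle, rotated so that the numbers $v_i=\tan(\omega_i/2)$ are finite and $v_i+v_j\ne0$ for all $i,j$. The entries of \eqref{eq:kernel} are
\[K_{ij}=\ell+\frac{m(1+v_iv_j)}{(1+v_i^2)(1+v_j^2)}=\ell+\frac m4\big[(1+\cos\omega_i)(1+\cos\omega_j)+\sin\omega_i\sin\omega_j\big].\]
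So $K_{ij}=\mathbf e_i^\intercal M\mathbf e_j$, where $\mathbf e_i=(1,\cos\omega_i,\sin\omega_i)^\intercal$ and $M$ has diagonal $(\ell+m/4,\,m/4,\,m/4)$. By Theorem \ref{thm:rigid}, $K$ is a sum of matrices $bb^\intercal$ with $b\ge0$. Each such $b$ lies in the range of $K$, so $b_i=q\cdot\mathbf e_i$ for some $q=(q_0,q_1,q_2)^\intercal$. Since the $\mathbf e_i$ span $\R^3$, $M$ is the sum of the corresponding matrices $qq^\intercal$.

The inequalities $b_i\ge0$ imply $q_0\ge\cos(\pi/N)(q_1^2+q_2^2)^{1/2}$. Squaring and summing gives $\ell+m/4\ge\cos^2(\pi/N)\,m/2$. Letting $N\to\infty$, we get $m\le4\ell$, a contradiction.
\end{proof}

\subsection{Travelling waves}

For $\ell,r>0$ and $0\le\beta<1$, define a smooth $2\pi$-periodic function $a$ and a function $b$ by
\begin{equation}\label{eq:wave}
a(y+\beta\sin y)=\ell(1+\beta\cos y),\qquad b(v)=\ell+\frac{\ell\beta^2}2\,\frac{r^2}{v^2+r^2}.
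\end{equation}
The next lemma says that the wave $a$, travelling at speed $\ell r/2$, has effective profile $b$.

\begin{lemma}\label{lem:wave}
There is a smooth function $\chi(\vartheta,v)$, $2\pi$-periodic in $\vartheta$, such that
\[\tfrac12v\,a(\vartheta)\,\partial_{\vartheta\vartheta}\chi-\tfrac12\ell r\,\partial_\vartheta\chi=a(\vartheta)-b(v).\]
\end{lemma}

\begin{proof}
With $\vartheta=y+\beta\sin y$, set $\chi(0,v)=0$ and
\[\partial_\vartheta\chi=\frac{2\beta(v\sin y-r\cos y)+\beta^2r}{v^2+r^2}.\]
The integral of this function over a period against $d\vartheta=(1+\beta\cos y)\,dy$ is zero, so $\chi$ is periodic. Since $a\,\partial_\vartheta=\ell\,\partial_y$, the left-hand side in the lemma equals
\[\frac\ell2(v\partial_y-r)\partial_\vartheta\chi=\ell\beta\cos y-\frac{\ell\beta^2}2\frac{r^2}{v^2+r^2}=a-b.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Clearly (iii) implies (i), and (i) implies (ii) by Theorem \ref{thm:rigid}. Assume (ii). At each $(t,z)$, the constant in \eqref{eq:stieltjes} is $\ell(t,z)$. As $u$ is bounded, $\mu(\{0\})=0$ and $\int r^{-2}\mu(dr)=m$. So $u(t,z,\cdot)$ is an average over $r>0$ of the functions $b$ in \eqref{eq:wave}, with $\beta=\sqrt{2m/\ell}$. Condition \eqref{eq:small} says exactly that $\ell(1-\beta)\ge\eb^2$.

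Call $b$ a \emph{wave profile} if $\ell\le\sup u$ and $\ell(1-\beta)>\eb^2$. Decreasing $\beta$ slightly if necessary, we see that $u(t,z,\cdot)$ is a locally uniform limit of equally weighted finite averages of wave profiles.

Let $\mathcal Q\subset\cP$ be the set of laws with $u_t\le2\sup u$. This set is tight. Given $\delta>0$, we shall construct a smooth $L$ with $L^2$ regular, $\bP^{L^2}\in\mathcal Q$ and
\begin{equation}\label{eq:goal}
\sup_{t\le T}\,\E^{\bP^{L^2}}\Big|\int_0^t\big(L^2(s,Z_s)-u(s,X_s)\big)ds\Big|\le C\delta,
\end{equation}
where $C$ depends only on $T$ and $\sup u$.

\medskip\noindent\textbf{Step 1.} Choose $R$ so that, under every law in $\mathcal Q$, the expected time that $X$ spends outside $(-R,R)\times(1/R,R)$ is at most $\delta$. By uniform continuity, there are a grid of rectangles $I_i\times J_j$ partitioning $[0,T]\times[-R,R]$, an integer $N$ and wave profiles $b_{ijl}$ such that
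\[\Big|u-\frac1N\sum_{l=1}^Nb_{ijl}\Big|\le\delta\qquad\text{on }I_i\times J_j\times[1/R,R].\]
Let $a_*>\eb^2$ be the smallest of the corresponding numbers $\ell(1-\beta)$. Let $\mathcal Q_*\subset\mathcal Q$ consist of the laws with $u_t\ge a_*$.

By Tanaka's formula, the expected local times of $Z$ are bounded on $\mathcal Q$. Hence the expected time spent with $V\ge1/R$ and with $Z$ in an interval of length $\rho$ is $O(\rho)$, uniformly on $\mathcal Q_*$. The law of $V$ is fixed. So there is $\zeta\in C_c^\infty((-R,R)\times(1/R,R))$, with values in $[0,1]$ and vanishing for $z$ near the endpoints of every $J_j$, such that
\[\E\int_0^T(1-\zeta(X_s))\,ds\le2\delta\qquad\text{under every law in }\mathcal Q_*.\]

\medskip\noindent\textbf{Step 2.} Cut each $I_i$ into $qN$ equal subintervals, labelled cyclically by $l=1,\dots,N$. Put $\bar u(t,z,v)=b_{ijl}(v)$ when $t\in I_i$ has label $l$ and $z\in J_j$. The functions $\mathbf 1_{J_j}\zeta\,b_{ijl}$ are uniformly continuous. Therefore, as $q\to\infty$, replacing $\bar u$ by its average over $l$ changes $\int_0^t(\zeta\bar u)(s,X_s)\,ds$ by an amount that tends to zero, uniformly in $t$ and on compact sets of paths. By tightness we may fix $q$ so that
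\[\sup_{t\le T}\,\E\Big|\int_0^t\zeta(X_s)(\bar u-u)(s,X_s)\,ds\Big|\le(T+1)\delta\qquad\text{under every law in }\mathcal Q.\]

\medskip\noindent\textbf{Step 3.} Index by $\alpha$ the open rectangles of the refined grid. Each carries parameters $\ell_\alpha,r_\alpha$ and functions $a_\alpha,b_\alpha,\chi_\alpha$. Multiplying $\zeta$ by cut-offs in time, we obtain smooth functions $0\le\zeta_\alpha(t,z,v)\le1$, compactly supported over the rectangle $\alpha$, such that $\sum_\alpha\zeta_\alpha=\zeta$ outside a set of times of measure $\delta$. Let $0\le\omega_\alpha(t,z)\le1$ be smooth, compactly supported in that rectangle, and equal to $1$ on the projection of $\operatorname{supp}\zeta_\alpha$. Put
\[\vartheta_\alpha(t,z)=nz-\tfrac12\ell_\alpha r_\alpha n^2t,\qquad L^2=a_*+\sum_\alpha\omega_\alpha\,\big(a_\alpha(\vartheta_\alpha)-a_*\big).\]
Then $L^2$ is smooth and regular, and $\bP^{L^2}\in\mathcal Q_*$ for every $n$.

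Under this law, apply It\^o's formula to $n^{-2}\zeta_\alpha(t,X_t)\chi_\alpha(\vartheta_\alpha(t,Z_t),V_t)$. The process is $O(n^{-2})$ and its stochastic integrands are $O(1/n)$. By Lemma \ref{lem:wave}, its drift is $\zeta_\alpha(L^2-\bar u)+O(1/n)$. Hence
\[\sup_{t\le T}\,\E\Big|\int_0^t\zeta_\alpha(L^2-\bar u)\,ds\Big|=O(1/n).\]
Summing over $\alpha$ and using Steps 1 and 2 proves \eqref{eq:goal} for large $n$.

\medskip\noindent\textbf{Step 4.} Let $\delta\to0$. For $f\in C_c^\infty(\R^2)$, the generators of $\bP^{L^2}$ and $\bP^u$ applied to $f$ differ by $(L^2-u)F$, where $F=\frac v2(\partial_{zz}f-\partial_zf)$. Approximating $F(X_s)$ by step functions of time, and using tightness and \eqref{eq:goal}, we get $\E|\int_0^t(L^2-u)F\,ds|\to0$. The function $uF$ extends to a bounded continuous function up to $v=0$. So every limit point of the laws $\bP^{L^2}$ solves the martingale problem of $\bP^u$. Uniqueness gives (iii).
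\end{proof}

\section{LSV calibration}

Write $x_t=(u_t-\eb^2)/(1-\eb^2)$ and fix $p>1$. Up to a positive constant factor, the cost of Guo et al.\ (2022, Section 4) is
\[\cC(\bP)=\E^\bP\int_0^Th(x_t)\,dt,\qquad h(x)=\frac{x^{1+p}-1}{p+1}+\frac{x^{1-p}-1}{p-1},\]
with $h=+\infty$ on $(-\infty,0]$ and $\cC=+\infty$ outside $\cP$. Consider puts $G_i(z)=(K_i-e^z)^+$ with strikes $K_i>0$ and maturities $\tau_i\in(0,T]$, for $i=1,\dots,d$. Let $\pi(\bP)=(\E^\bP G_i(Z_{\tau_i}))_{i\le d}$ be the vector of model prices.

\begin{problem}\label{prob}
Given $c\in\R^d$, find $\cV(c)=\inf\{\cC(\bP):\pi(\bP)=c\}$.
\end{problem}

Mixing laws shows that $\cV$ is convex. On the admissible set $\mathcal D=\{\cV<\infty\}$ the infimum is attained (Guo et al., 2022; see also Lemma \ref{lem:compact}). Let $c^H$ be the vector of Heston prices. A constant control $x>1$ raises every put price, so the convex set $\mathcal D$ is not reduced to $c^H$.

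\begin{theorem}\label{thm:ot}
Let $c\ne c^H$ lie in the relative interior of $\mathcal D$. Then no minimiser of Problem \ref{prob} belongs to $\Lbar$. Moreover, there is $\delta>0$ such that
\[\cC(\bP)\ge\cV(c)+\delta\qquad\text{for every }\bP\in\Lbar\text{ with }|\pi(\bP)-c|\le\delta.\]
\end{theorem}

The proof uses the dual Hamilton--Jacobi--Bellman equation. Put $\gamma=(1-\eb^2)/2$ and
\begin{gather*}
\mathcal A=\tfrac v2(\eb\,\partial_z+\xi\partial_v)^2-\tfrac12\eb^2v\,\partial_z+\kappa(\theta-v)\partial_v,\\
\psi(r)=(h')^{-1}(r)=\exp\big(p^{-1}\operatorname{arsinh}(r/2)\big).
\end{gather*}
The generator of \eqref{eq:model} is $\mathcal A+x_t\gamma v(\partial_{zz}-\partial_z)$, and the convex conjugate of $h$ is $h^*(r)=\int_0^r\psi$. For a bounded Lipschitz function $G$ and a maturity $\tau$, define
\begin{equation}\label{eq:value}
\phi(t,z,v)=\sup\,\E\Big[G(Z_\tau)-\int_t^\tau h(x_s)\,ds\Big],
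\end{equation}
where the supremum is over solutions of \eqref{eq:model} started from $(z,v)$ at time $t$. Clearly $|\phi|\le\|G\|_\infty$. By Lemma \ref{lem:reg}, $\phi\in C^{1,2}((0,\tau)\times\cO)$ and
\begin{equation}\label{eq:hjb}
\partial_t\phi+\mathcal A\phi+h^*(\gamma v\Gamma)=0,\qquad\Gamma:=\partial_{zz}\phi-\partial_z\phi.
\end{equation}

\begin{lemma}\label{lem:limits}
Let $G$ be a linear combination of put payoffs.
\begin{enumerate}
\item[(a)] For fixed $t<\tau$, $\phi(t,z,v)-G(-\infty)=O(v^{-2})$ as $v\to\infty$, locally uniformly in $z$.
\item[(b)] $\phi(t,z,v)\to G(z)$ as $t\uparrow\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\tilde G=G-G(-\infty)$, so that $|\tilde G(z)|\le M\min(1,e^{z/2})$ for some $M$. Let $E$ be the event that $V_s\ge e^{-\kappa T}v/2$ on $[t,\tau]$. We have $e^{\kappa(s-t)}V_s\ge v+\xi\int_t^se^{\kappa(r-t)}\sqrt{V_r}\,dW_r$, and the supremum of the modulus of this integral has fourth moment $O(v^2)$. Hence $\bP(E^c)=O(v^{-2})$.

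Choose $x_*\in(0,1)$ with $(\tau-t)h(x_*)\ge M$, and let $\bar x$ be the average of $x_s$ over $[t,\tau]$. If $\bar x\le x_*$, Jensen's inequality gives $\int_t^\tau h(x_s)ds\ge M$. So for every control
\[\tilde G(Z_\tau)-\int_t^\tau h(x_s)\,ds\le M\mathbf 1_{E^c}+Me^{Z_\tau/2}\mathbf 1_{E\cap\{\bar x>x_*\}}.\]
On $E\cap\{\bar x>x_*\}$ we have $\int_t^\tau u_sV_sds\ge c_1v$, for a constant $c_1>0$ independent of the control. The process $\exp(Z_s/2+\frac18\int_t^su_rV_rdr)$ is a positive local martingale. So the right-hand side has expectation at most $O(v^{-2})+Me^{z/2-c_1v/8}$. For the control $x\equiv1$, the same right-hand side bounds $|\tilde G(Z_\tau)|$, which gives the lower bound.

(b) The control $x\equiv1$ gives $\liminf\phi\ge G(z)$. Let $\Lambda$ be the Lipschitz constant of $G$. For any control, put $\Sigma=\E\int_t^\tau u_sV_sds$. For each $\ep>0$,
\[\E|Z_\tau-z|\le\Sigma/2+\sqrt\Sigma\le\ep+C_\ep\Sigma.\]
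Since $h$ grows faster than $x^2$, we have $\Lambda C_\ep u_sV_s-h(x_s)\le C'_\ep(1+V_s^2)$. Therefore $\phi-G(z)\le\Lambda\ep+C'_\ep\E\int_t^\tau(1+V_s^2)ds$, and (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ot}]
\textbf{Step 1.} Let $\bP$ be a minimiser. The convex function $\cV$ has a subgradient $\lambda$ at $c$. So $\bP$ maximises $\lambda\cdot\pi-\cC$ over $\cP$. If $\sum_{i:\tau_i=\tau}\lambda_iG_i$ vanished identically for every $\tau$, then $\cC(\bP)=0$ and $c=c^H$. Hence there is a last maturity $\tau$ for which this sum, denoted by $G$, is not identically zero.

Let $I=(\tau',\tau)\subset(0,T)$ contain no maturity. On $I$, the value function of the unconstrained problem is \eqref{eq:value}. By the dynamic programming principle (El Karoui and Tan, 2013) and the optimality of $\bP$, the expectation of $\phi(\varrho,X_\varrho)-\int_0^\varrho h(x_s)ds$ is the same for all stopping times $\varrho$ with values in $I$. Apply It\^o's formula between a rational time $t\in I$ and the next exit time $\varrho$ of $(s,X_s)$ from a compact subset of $I\times\cO$. With $r_s=\gamma V_s\Gamma(s,X_s)$, equation \eqref{eq:hjb} gives
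\[\E^\bP\int_t^\varrho\big(h(x_s)+h^*(r_s)-x_sr_s\big)\,ds=0.\]
The integrand is nonnegative and vanishes only if $x_s=\psi(r_s)$. Countably many such intervals cover $\{s\in I:V_s>0\}$. Hence $\bP$ has on $I$ the profile
\[u=\eb^2+(1-\eb^2)\,\psi(\gamma v\Gamma).\]

\medskip\noindent\textbf{Step 2.} Suppose that $\bP\in\Lbar$. By Theorem \ref{thm:rigid}, $u$ is nonincreasing in $v$. Since $\psi$ is strictly increasing, $v\Gamma$ is also nonincreasing in $v$. Fix $t\in I$ and $0\le\varphi\in C_c^\infty(\R)$. The nonincreasing function
\[v\longmapsto\int v\,\Gamma(t,z,v)\varphi(z)\,dz=v\int\big(\phi(t,z,v)-G(-\infty)\big)(\varphi''+\varphi')(z)\,dz\]
tends to $0$ as $v\to0$, because $\phi$ is bounded. It also tends to $0$ as $v\to\infty$, by Lemma \ref{lem:limits}(a). So it vanishes, and $\Gamma=0$ on $I\times\cO$.

Thus $\phi(t,\cdot,v)$ is affine in $e^z$ and bounded, hence constant. By Lemma \ref{lem:limits}(b), $G$ is constant. As $G$ vanishes for large $z$, we get $G\equiv0$, a contradiction.

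\medskip\noindent\textbf{Step 3.} If the second assertion failed, there would be $\bP_n\in\Lbar$ with $\pi(\bP_n)\to c$ and $\limsup\cC(\bP_n)\le\cV(c)$. By Lemma \ref{lem:compact}, a subsequence would converge to a minimiser. This minimiser would lie in the closed set $\Lbar$, contrary to Step 2.
\end{proof}

\begin{remark}
The first assertion means that there are finitely many bounded continuous payoffs of the path of $(Z,V)$, and a positive tolerance, such that no leverage model prices them all within that tolerance of the optimal transport model. This includes models with constant correlation. The theorem does not say that the put prices themselves cannot be fitted by a leverage model, and it does not give an explicit value of $\delta$.
\end{remark}

\appendix
\section{Appendix}
\subsection{Lemma \ref{lem:compact}}

The following argument is standard; compare Tan and Touzi (2013).

\begin{lemma}\label{lem:compact}
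For every finite $M$, the set $\{\cC\le M\}$ is compact.
\end{lemma}

\begin{proof}
Let $\cC(\bP_n)\le M$ and $A_t=\int_0^tx_sds$. Then $x$ is bounded in $L^{1+p}(dt\otimes\bP_n)$. By H\"older's inequality, $uV$ is bounded in $L^2(dt\otimes\bP_n)$. So the laws of $(X,A)$ are tight.

The drift and brackets of $X$ are linear combinations of $t$, $\int V\,ds$ and $\int V\,dA$. These are continuous functions of $(V,A)$ for nondecreasing $A$. Limits in law of continuous local martingales are local martingales, so any limit point has the same expressions for its drift and brackets.

Since $h$ is convex, lower semi-continuous and superlinear, the functional $\int h(\dot A)\,dt$ is lower semi-continuous for uniform convergence. Here it is set to $+\infty$ when $A$ is not absolutely continuous. Its expectation in the limit is therefore at most $M$. By martingale representation, the limit law of $X$ is in $\cP$, with control $x=\dot A$.
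\end{proof}

\subsection{Lemma \ref{lem:reg}}

Equation \eqref{eq:hjb} is not uniformly parabolic even locally, since $\psi$ takes all values in $(0,\infty)$. We truncate it and bound $\Gamma$ by Bernstein's method. We use the Evans--Krylov theorem in the following form (Wang, 1992): bounded continuous viscosity solutions of uniformly parabolic Bellman equations with Lipschitz coefficients, uniformly in the control, satisfy interior $C^{1+\nu/2,2+\nu}$ estimates for some $\nu>0$.

\begin{lemma}\label{lem:reg}
Let $G$ be bounded and $\Lambda$-Lipschitz. Then the function $\phi$ in \eqref{eq:value} belongs to $C^{1,2}((0,\tau)\times\cO)$ and solves \eqref{eq:hjb}.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Let $\chi$ be smooth, odd, nondecreasing and concave on $[0,\infty)$, with $\chi(r)=r$ on $[0,1]$ and $\chi$ constant on $[2,\infty)$. Put $\psi_k(r)=\psi(k\chi(r/k))$ and $h_k^*(r)=\int_0^r\psi_k$. We have $\psi'/\psi=1/(p\sqrt{4+r^2})$, and $r\chi'(r)\le\chi(r)$ for $r\ge0$. It follows that
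\begin{equation}\label{eq:psi}
0\le|r|\psi_k'\le\frac{\psi_k}p,\qquad\psi_k\ge1\ \text{ for }r\ge0,\qquad(1+|r|)^{-1/p}\le\psi_k\le1\ \text{ for }r\le0.
\end{equation}
The conjugate $h_k$ of $h_k^*$ is continuous on the compact interval $\psi_k(\R)\subset(0,\infty)$ and infinite elsewhere. Moreover $h_k\ge h$, with equality on $[\psi(-k),\psi(k)]$.

Let $\phi_k\le\phi$ be the value function \eqref{eq:value} for $h_k$. Projecting a control of finite cost onto $[\psi(-k),\psi(k)]$ does not increase its cost, and the resulting terminal values $Z_\tau$ converge in $L^1$. So $\phi_k\to\phi$ pointwise. Using the same control from different starting points shows that $\phi_k$ is continuous and $\Lambda$-Lipschitz in $z$. Also $|\phi_k|\le\|G\|_\infty$.

By dynamic programming, $\phi_k$ is a viscosity solution of \eqref{eq:hjb} with $h_k^*$ in place of $h^*$. This Bellman equation is locally uniformly parabolic in $(0,\tau)\times\cO$, and $h_k^*$ is smooth. By the Evans--Krylov theorem and Schauder estimates, $\phi_k$ is smooth there.

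\medskip\noindent\textbf{Step 2.} We bound $\Gamma=(\partial_{zz}-\partial_z)\phi_k$ locally. Constants below do not depend on $k$. Put $\alpha=\gamma v\,\psi_k(\gamma v\Gamma)$ and
\[\cM=\partial_t+\mathcal A+\alpha(\partial_{zz}-\partial_z),\qquad Q(f,g)=\tfrac v2(\eb f_z+\xi f_v)(\eb g_z+\xi g_v)+\alpha f_zg_z.\]
Write $Q(f)=Q(f,f)$. Then $\cM(fg)=f\cM g+g\cM f+2Q(f,g)$. The coefficients of the equation do not depend on $z$. Differentiating it and using \eqref{eq:psi} gives
\[\cM\partial_z\phi_k=0,\qquad 0\le-\cM\Gamma=(\gamma v)^2\psi_k'(\gamma v\Gamma)\,\Gamma_z^2\le\frac{Q(\Gamma)}{p|\Gamma|}\quad\text{where }\Gamma\neq0.\]

Let $q=2-1/p$. Put $\Theta=\Gamma^2$ where $\Gamma\ge0$, and $\Theta=|\Gamma|^q$ where $\Gamma<0$. For $\Gamma>0$ we get $\cM\Theta\ge2(1-1/p)Q(\Gamma)$. For $\Gamma<0$ we get $\cM\Theta\ge q(q-1)|\Gamma|^{q-2}Q(\Gamma)$. In both cases,
\[\cM\Theta\ge c_0\,Q(\Theta)/\Theta,\qquad c_0=\tfrac12(1-1/p)>0.\]
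Let $\zeta\in C_c^\infty((0,\tau)\times\cO)$ take values in $[0,1]$. By the Cauchy--Schwarz inequality for $Q$, wherever $\Gamma\ne0$,
\[\cM(\zeta^2\Theta)\ge\Theta\big(\cM\zeta^2-4c_0^{-1}Q(\zeta)\big)\ge-C(1+\alpha)\Theta.\]

Consider a point of $\operatorname{supp}\zeta$ at which $|\Gamma|\ge\Gamma_0:=1+2\Lambda$. By \eqref{eq:psi}, $\alpha\ge1/C$ if $\Gamma>0$, while $|\Gamma|^{-1/p}/C\le\alpha\le C$ if $\Gamma<0$. In both cases $(1+\alpha)\Theta\le C\alpha\Gamma^2$. On the other hand, $|\partial_z\phi_k|\le\Lambda$ gives
\[\cM\big((\partial_z\phi_k)^2\big)\ge2\alpha(\partial_{zz}\phi_k)^2\ge\tfrac12\alpha\Gamma^2.\]
So, for a large constant $C_1$, the function $\Xi=\zeta^2\Theta+C_1(\partial_z\phi_k)^2$ satisfies $\cM\Xi>0$ at all such points. At a maximum point of $\Xi$ on $\operatorname{supp}\zeta$, therefore, either $\zeta=0$ or $|\Gamma|<\Gamma_0$. Hence $\zeta^2\Theta\le\Gamma_0^2+C_1\Lambda^2$ everywhere.

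\medskip\noindent\textbf{Step 3.} Fix a compact cylinder in $(0,\tau)\times\cO$. By Step 2, $|\gamma v\Gamma|\le k_0$ on it for some $k_0$ and all $k$. For $k\ge k_0$, the function $\phi_k$ thus solves there both \eqref{eq:hjb} and the fixed uniformly parabolic equation with $h^*_{k_0}$. The Evans--Krylov estimates are then uniform in $k$. Hence $\phi_k\to\phi$ locally in $C^{1,2}$, and $\phi$ solves \eqref{eq:hjb}.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abergel, F. and Tachet, R. (2010). A nonlinear partial integro-differential equation from mathematical finance. \emph{Discrete Contin. Dyn. Syst.}, 27.

Audenaert, K. M. R. (2011). A characterisation of anti-L\"owner functions. \emph{Proc. Amer. Math. Soc.}, 139. arXiv:1008.2943.

Avellaneda, M. and Majda, A. J. (1991). An integral representation and bounds on the effective diffusivity in passive advection by laminar and turbulent flows. \emph{Comm. Math. Phys.}, 138.

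Avellaneda, M. and Vergassola, M. (1995). Stieltjes integral representation of effective diffusivities in time-dependent flows. \emph{Phys. Rev. E}, 52.

Bensoussan, A., Lions, J.-L. and Papanicolaou, G. (1978). \emph{Asymptotic Analysis for Periodic Structures}. North-Holland.

Berman, A. and Shaked-Monderer, N. (2003). \emph{Completely Positive Matrices}. World Scientific.

Chassagneux, J.-F., Cr\'epey, S., Loeper, G. and Ruelland, J. (2026). Well-posedness of semimartingale optimal transport with partial marginal constraints for model calibration. arXiv:2611.17902.

Cuchiero, C., Khosrawi, W. and Teichmann, J. (2020). A generative adversarial network approach to calibration of local stochastic volatility models. \emph{Risks}, 8.

El Karoui, N., Jeanblanc-Picqu\'e, M. and Shreve, S. E. (1998). Robustness of the Black and Scholes formula. \emph{Math. Finance}, 8.

El Karoui, N. and Tan, X. (2013). Capacities, measurable selection and dynamic programming. Part II: Application in stochastic control problems. arXiv:1310.3364.

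Golden, K. and Papanicolaou, G. (1983). Bounds for effective parameters of heterogeneous media by analytic continuation. \emph{Comm. Math. Phys.}, 90.

Guo, I., Loeper, G. and Wang, S. (2022). Calibration of local-stochastic volatility models by optimal transport. \emph{Math. Finance}, 32. arXiv:1906.06478.

Hobson, D. G. (1998). Volatility misspecification, option pricing and superreplication via coupling. \emph{Ann. Appl. Probab.}, 8.

Jex, M., Henderson, R. and Wang, D. (1999). Pricing exotics under the smile. \emph{Risk}, 12.

Jourdain, B. and Zhou, A. (2020). Existence of a calibrated regime switching local volatility model. \emph{Math. Finance}, 30.

Krylov, N. V. (1980). \emph{Controlled Diffusion Processes}. Springer.

Lacker, D., Shkolnikov, M. and Zhang, J. (2020). Inverting the Markovian projection, with an application to local stochastic volatility models. \emph{Ann. Probab.}, 48.

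Mustapha, S. (2026). Well-posedness of calibrated stochastic volatility models via mutual information. arXiv:2612.49511.

Stroock, D. W. and Varadhan, S. R. S. (1972). On the support of diffusion processes with applications to the strong maximum principle. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, Vol.~III.

Tan, X. and Touzi, N. (2013). Optimal transportation under controlled stochastic dynamics. \emph{Ann. Probab.}, 41.

Touboul, M., Lombard, B., Assier, R., Guenneau, S. and Craster, R. (2024). Propagation and non-reciprocity in time-modulated diffusion through the lens of high-order homogenization. arXiv:2407.08456.

Wang, L. (1992). On the regularity theory of fully nonlinear parabolic equations: II. \emph{Comm. Pure Appl. Math.}, 45.

\endgroup
\end{document}
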